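# A SHORT PROOF OF THE BEN-TAL–NEMIROVSKI THEOREM ON ROBUST COUNTERPARTS UNDER ELLIPSOIDAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

Ben-Tal and Nemirovski (1998) showed that an $l\times l$ linear matrix inequality, with data ranging over a bounded ellipsoid with $k$ parameters, has an explicit safe semidefinite approximation whose conservatism is at most $\sqrt{\min(k,l)}$. We derive their theorem in full generality from one identity: every value of the quadratic form of the approximating matrix is an average of $2\min(k,l)$ values of the forms of perturbed instances. The proof inverts no matrix, takes no limit and distinguishes no cases. We also give self-contained derivations of their exact counterparts for three kinds of ellipsoidal uncertainty: rank 2 perturbations of a matrix inequality, bounded perturbations of a convex quadratic constraint, and independent perturbations of the two sides of a conic quadratic constraint.

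*AMS subject classification.* Primary: 90C17, 90C22, 90C25.

*Key words.* Robust optimization, ellipsoidal uncertainty, semidefinite programming, S-lemma.

## 1 Introduction

**Matrix inequalities with ellipsoidal uncertainty.** Let $A^0,\dots,A^k$ be real symmetric $l\times l$ matrices, and consider the requirement

$$A[u]\equiv A^0+\sum_{j=1}^k u_jA^j\succeq0\qquad\forall\,(u:\|u\|_2\le1),\tag{1}$$

where

- $A^0$ is the nominal value of a constraint at a given decision;
- $A^1,\dots,A^k$ are the directions in which this value is uncertain;
- $u\in\mathbf R^k$ is the unknown perturbation.

Ben-Tal and Nemirovski (1998), referred to below as BN, show that checking (1) is NP-hard. They replace it by the single inequality

$$\operatorname{Arrow}(A^0;A^1,\dots,A^k)\equiv\begin{pmatrix}A^0&A^1&\cdots&A^k\\A^1&A^0&&\\\vdots&&\ddots&\\A^k&&&A^0\end{pmatrix}\succeq0.\tag{2}$$

The content of their Theorem 3.4 is that (2) implies (1), and that (2) follows once $A[u]\succeq0$ on the ball of radius $\sqrt{\min(k,l)}$.

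**The goal.** The central claim of BN is that ellipsoidal uncertainty gives robust counterparts which are tractable either exactly or approximately. We regard Theorem 3.4 as the main theorem, since it applies to every semidefinite program, and our goal is to simplify its proof. To cover the exact half of the claim too, we also prove the three exact semidefinite reformulations of BN. No result of BN is assumed, and neither is the S-lemma.

**Previous work.** The proof in BN replaces $A^0$ by a nearby positive definite matrix $B$. It then uses a Schur complement to turn (2) into $\sum_jD_j^2\preceq I$, where $D_j=B^{-1/2}A^jB^{-1/2}$. One implication comes from a chain of Cauchy–Schwarz inequalities. The other is proved by contradiction, with a choice of signs if $k\le l$ and a choice of a coordinate if $k>l$.

The shortest version of this argument known to us merges the two cases, by bounding the Frobenius norm of the map $u\mapsto\sum_ju_jD_jh$, for fixed $h$, through its rank and operator norm. It still needs the regularization, the inverse square root, the Schur complement, the norm estimates and a passage to the limit. The proof below needs none of these. Related approximations are studied by El Ghaoui, Oustry and Lebret (1998) and by Ben-Tal, El Ghaoui and Nemirovski (2000, 2009).

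Averaging is an established tool in this subject. Random vectors enter the matrix cube theorem of Ben-Tal and Nemirovski (2002). Closer to our argument, Davidson, Dor-On, Shalit and Solel (2017) construct dilations by writing the identity matrix as an average of rank one matrices; see also Passer, Shalit and Solel (2018, Theorem 4.5). Inclusions between matrix versions of the Euclidean ball are treated in Section 9 of Davidson et al. and in Helton, Klep, McCullough and Schweighofer (2019). What we have not found in earlier work is identity (6) below. There the average is taken in a subspace fitted to the test vector, so the bounds $\sqrt k$ and $\sqrt l$ appear together and a singular $A^0$ needs no special care.

For the exact results, BN quote the S-lemma of Yakubovich (1971), whose proofs are surveyed by Pólik and Terlaky (2007). We prove the case we need by inspecting four signs on a line. The ingredients are classical, and we claim no priority for that argument. Extremal multipliers and reductions to two dimensions belong to the tradition of Finsler (1937) and Dines (1941). Chords of a ball appear in the trust region argument of Sorensen (1982), and Hauser (2013) also restricts to lines. Proposition 3.1 is a form of the lemma of Petersen (1987). Passing from such a lemma to norm constraints is a known device; see El Ghaoui and Lebret (1997) and Ben-Tal, El Ghaoui and Nemirovski (2009).

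**Summary of results.** We prove the following results of BN, with their original constants and matrix inequalities.

- If the perturbation sets of a semidefinite program are within factors $\gamma_i$ of centered bounded ellipsoids, the arrow approximation has conservatism at most $\max_i\gamma_i\sqrt{\min(k_i,l_i)}$ (Section 2).
- The robust counterpart is exactly a semidefinite program for rank 2 ellipsoidal perturbations with one factor fixed (Section 3.1), and for convex quadratic constraints with bounded ellipsoidal uncertainty (Section 3.2).
- The same holds for conic quadratic constraints whose two sides vary independently over ellipsoids or ellipsoidal cylinders (Section 3.3).

The other results of BN, such as the hardness statements, are not reproved.

## 2 Approximate robust counterparts of semidefinite programs

### 2.1 The uncertain program and its approximation

Let $\mathbf S^l$ be the space of real symmetric $l\times l$ matrices. Consider the uncertain program

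$$(P)=\Big\{\min\{c^Tx:\ \mathcal A^{i0}(x)+\mathcal D^i(x)\succeq0,\ i=1,\dots,m\}\Big\}_{\mathcal D^i\in\mathcal V_i,\ i=1,\dots,m}.$$

Here $\mathcal A^{i0}:\mathbf R^n\to\mathbf S^{l_i}$ is affine, and $\mathcal V_i$ is a set of affine maps between the same spaces. The decisions that withstand perturbations of level $\rho$ form the set

$$G(\rho)=\{x:\ \mathcal A^{i0}(x)+\mathcal D(x)\succeq0\quad\forall i\ \ \forall\mathcal D\in\rho\mathcal V_i\}.$$

The *robust counterpart* of $(P)$ minimizes $c^Tx$ over $G(1)$. A program with the same objective and with feasible set $G^+$ is an *$\alpha$-conservative approximation* of it, in the sense of BN, whenever

$$G(\alpha)\subseteq G^+\subseteq G(1).\tag{3}$$

The only hypothesis is the one made in BN:

> **Assumption (#).** *For each $i$ we are given $\gamma_i\ge1$ and affine maps $\mathcal A^{ij}:\mathbf R^n\to\mathbf S^{l_i}$, $j=1,\dots,k_i$, such that*
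> $$\mathcal V_i^-\subseteq\mathcal V_i\subseteq\gamma_i\mathcal V_i^-,\qquad \mathcal V_i^-=\Big\{\sum_{j=1}^{k_i}u_j\mathcal A^{ij}:\ \|u\|_2\le1\Big\}.$$

### 2.2 The level of conservatism

**Theorem 2.1** [BN, Theorem 3.4]. *Let* (#) *hold. Then the feasible set $G^+$ of the semidefinite program*

$$\min\Big\{c^Tx:\ \operatorname{Arrow}\big(\mathcal A^{i0}(x);\gamma_i\mathcal A^{i1}(x),\dots,\gamma_i\mathcal A^{ik_i}(x)\big)\succeq0,\ i=1,\dots,m\Big\}$$

*satisfies* (3) *with*

$$\alpha=\max_i\gamma_i\sqrt{\min(k_i,l_i)}.$$

**Proof.** Fix $x$ and $i$. Write $k=k_i$, $l=l_i$, $r=\min(k,l)$, $A^0=\mathcal A^{i0}(x)$, and $A^j=\gamma_i\mathcal A^{ij}(x)$ for $j\ge1$. Define $A[u]$ as in (1). The quadratic form of the $i$-th arrow matrix at $(\xi,\eta_1,\dots,\eta_k)\in(\mathbf R^l)^{k+1}$ is

$$Q=\xi^TA^0\xi+2\sum_j\xi^TA^j\eta_j+\sum_j\eta_j^TA^0\eta_j.\tag{4}$$

(i): $G^+\subseteq G(1)$. Let $x\in G^+$. For a unit vector $u$, the choice $\eta_j=u_j\xi$ gives $Q=2\xi^TA[u]\xi$. Hence $A[u]\succeq0$ on the unit sphere, and by convexity on the unit ball. This covers every perturbation in $\gamma_i\mathcal V_i^-\supseteq\mathcal V_i$.

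(ii): $G(\alpha)\subseteq G^+$. Let $x\in G(\alpha)$. Since $\gamma_i\sqrt r\,\mathcal V_i^-\subseteq\alpha\mathcal V_i$, we have $A[u]\succeq0$ whenever $\|u\|_2=\sqrt r$.

Given $\xi,\eta_1,\dots,\eta_k$, let $Y$ be the $l\times k$ matrix with columns $\eta_j$. Choose orthonormal vectors $w^1,\dots,w^r\in\mathbf R^k$ whose span contains the rows of $Y$. Let $\mathbf E$ denote the average over the $2r$ points $u=\pm\sqrt r\,w^s$. Then $\mathbf E\,uu^T=\sum_sw^s(w^s)^T$ is the orthogonal projector onto that span. Thus $\mathbf E\,Yuu^T=Y$, or, column by column,

$$\mathbf E\,(u_jYu)=\eta_j.\tag{5}$$

Now average $(\xi+Yu)^TA[u](\xi+Yu)$. The terms of odd degree in $u$ cancel. Since $(Yu)^T=\sum_ju_j\eta_j^T$, the terms of even degree are

$$\xi^TA^0\xi+2\sum_j\xi^TA^j(u_jYu)+\sum_j\eta_j^TA^0(u_jYu).$$

By (5), their average is (4). Therefore

$$\boxed{\,Q=\mathbf E\big[(\xi+Yu)^TA[u]\,(\xi+Yu)\big]\,}\tag{6}$$

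and $Q\ge0$, because every $A[u]$ in the average is positive semidefinite. ■

**Remark 2.1.** For every $k$ and $l$, the factor $\sqrt r$ is the best possible for this approximation. This is shown by the standard matrix description of a ball (see, e.g., Kummer (2015, Section 2)). Put

$$D(u)=\sum_{j=1}^ku_jD^j=\begin{pmatrix}u_1&v^T\\v&-u_1I_{l-1}\end{pmatrix},\qquad v=(u_2,\dots,u_r,0,\dots,0)^T\in\mathbf R^{l-1}.$$

Take $m=n=\gamma_1=1$, $\mathcal A^{10}(x)=xI_l$ and $\mathcal A^{1j}(x)=D^j$. We have

$$D(u)^2=\operatorname{Diag}(u_1^2+v^Tv,\ u_1^2I+vv^T)\preceq\|u\|_2^2I,$$

so the point $x=\rho$ lies in $G(\rho)$. Let $e_j$ be the coordinate vectors of $\mathbf R^l$. Evaluate (4) at $\xi=e_1$, with $\eta_j=-e_j/\sqrt r$ for $j\le r$ and $\eta_j=0$ otherwise. The result is $2(x-\sqrt r)$. Hence $G(\rho)\subseteq G^+$ forces $\rho\ge\sqrt r$.

## 3 Exact robust counterparts

This section is independent of Section 2. Robust feasibility is checked one constraint at a time, so each result is stated for a single constraint.

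### 3.1 Rank 2 uncertainty

**Proposition 3.1** [BN, Proposition 3.1]. *Let $A\in\mathbf S^l$, $B\in\mathbf R^{l\times k}$ and $0\ne d\in\mathbf R^l$. Then*

$$A+(Bu)d^T+d(Bu)^T\succeq0\qquad\forall\,(u:\|u\|_2\le1)\tag{7}$$

*if and only if, for some $\lambda\in\mathbf R$,*

$$\begin{pmatrix}\lambda I_k&B^T\\B&A-\lambda dd^T\end{pmatrix}\succeq0.\tag{8}$$

When $A$ and $B$ are affine in $x$ and $d$ is fixed, (8) is a linear matrix inequality in $(x,\lambda)$.

**Proof.** By scaling and continuity, a quadratic form is nonnegative everywhere once it is nonnegative on a hyperplane that misses the origin. We may therefore work on $H=\{(u,\xi):d^T\xi=1\}$, with

$$p=1-u^Tu,\qquad q=\xi^TA\xi+2\xi^TBu.$$

Condition (7) says that $q\ge0$ at all points of $H$ where $p\ge0$. Condition (8) says that $q\ge\lambda p$ on $H$. Since (8) forces $\lambda\ge0$, it implies (7).

Conversely, assume (7) and set

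$$\lambda=\inf\{q(z)/p(z):\ z\in H,\ p(z)>0\}\in[0,\infty).$$

Then $q\ge\lambda p$ wherever $p\ge0$. Suppose that $q(y)<\lambda p(y)$ at some $y\in H$, so that $p(y)<0$. For $\mu$ slightly larger than $\lambda$, the function $g=q-\mu p$ is negative at $y$. By the definition of $\lambda$, it is also negative at some $z\in H$ with $p(z)>0$.

On the line through $z$ and $y$ the component $u$ is not constant, so $p\to-\infty$ in both directions. Hence $p$ has zeros $a,b$ on this line, in the order $a,z,b,y$. At these zeros $g=q$, and so

$$g(a)\ge0,\qquad g(z)<0,\qquad g(b)\ge0,\qquad g(y)<0.$$

The first three signs show that $g$ is not concave on the line, and the last three show that it is not convex. This is impossible for a polynomial of degree at most two. ■

We need one special case. Let $\sigma,t\in\mathbf R$, $s\in\mathbf R^k$, $a\in\mathbf R^l$ and $W\in\mathbf R^{l\times k}$. Apply the proposition in dimension $l+1$, with $d=e_1$ and $B=\binom{s^T}{W}$, and reorder the blocks of (8). This gives

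$$\begin{pmatrix}\sigma+2s^Tu&(a+Wu)^T\\a+Wu&tI_l\end{pmatrix}\succeq0\ \ \forall\,(u:\|u\|_2\le1)
\iff
\exists\lambda:\ \begin{pmatrix}\sigma-\lambda&s^T&a^T\\s&\lambda I_k&W^T\\a&W&tI_l\end{pmatrix}\succeq0.\tag{9}$$

Denote the last matrix by $M_\lambda(\sigma,s,a,W,t)$.

### 3.2 Robust quadratic constraints

Consider the constraint

$$\|Ax\|_2^2\le2b^Tx+\delta,\qquad(A,b,\delta)=(A^0,b^0,\delta^0)+\sum_{j=1}^ku_j(A^j,b^j,\delta^j),\tag{10}$$

where the matrices $A^j$ are now $l\times n$.

**Theorem 3.1** [BN, Theorem 3.2]. *A vector $x$ satisfies* (10) *for all $\|u\|_2\le1$ if and only if $M_\lambda(\sigma,s,a,W,1)\succeq0$ for some $\lambda$, where*

$$\sigma=\delta^0+2x^Tb^0,\qquad s_j=\tfrac12\delta^j+x^Tb^j,\qquad a=A^0x,\qquad W=[A^1x,\dots,A^kx].$$

**Proof.** Constraint (10) reads $\|a+Wu\|_2^2\le\sigma+2s^Tu$. By completing the square, this is the matrix inequality on the left of (9) with $t=1$. ■

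### 3.3 Robust conic quadratic constraints

Consider the constraint

$$\|Ax+b\|_2\le d^Tx+\delta,\tag{11}$$

with data

$$\begin{aligned}
(A,b)&=(A^0,b^0)+\sum_{j=1}^{k}u_j(A^j,b^j)+\sum_\nu v_\nu(E^\nu,f^\nu),\\
(d,\delta)&=(d^0,\delta^0)+\sum_{j=1}^{k'}u'_j(d^j,\delta^j)+\sum_\kappa v'_\kappa(g^\kappa,h^\kappa).
\end{aligned}$$

Here $u$ and $u'$ range independently over unit Euclidean balls, while $v$ and $v'$ are unrestricted. Define the following affine functions of $x$:

$$\begin{aligned}
a&=A^0x+b^0,& W&=[A^1x+b^1,\dots,A^kx+b^k],\\
\phi&=x^Td^0+\delta^0,&\Phi&=(x^Td^j+\delta^j)_{j=1}^{k'}.
\end{aligned}$$

**Theorem 3.2** [BN, Theorem 3.3]. *A vector $x$ satisfies* (11) *for all these data if and only if*

$$E^\nu x+f^\nu=0\quad\forall\nu,\qquad x^Tg^\kappa+h^\kappa=0\quad\forall\kappa,\tag{12}$$

*and there are $t,\lambda\in\mathbf R$ such that*

$$M_\lambda(t,0,a,W,t)\succeq0,\qquad\begin{pmatrix}\phi-t&\Phi^T\\\Phi&(\phi-t)I_{k'}\end{pmatrix}\succeq0.\tag{13}$$

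**Proof.** Equations (12) are necessary because $v$ and $v'$ are unrestricted. When they hold, the least value of the right side of (11) is $\phi-\|\Phi\|_2$. The two sides vary independently, so robust feasibility means that some $t$ satisfies

$$\|a+Wu\|_2\le t\quad\forall\,(u:\|u\|_2\le1),\qquad\|\Phi\|_2\le\phi-t.\tag{14}$$

The least eigenvalue of $\begin{pmatrix}\tau&z^T\\z&\tau I\end{pmatrix}$ is $\tau-\|z\|_2$. Hence the second conditions in (13) and (14) coincide. For the same reason, the first condition in (14) is the left side of (9) with $\sigma=t$ and $s=0$, and (9) turns it into the first condition in (13). ■

**Remark 3.1.** If the left side of (11) is identically zero, the conditions reduce to (12) and $\|\Phi\|_2\le\phi$. This is the conic quadratic counterpart of a linear constraint whose data lie in one ellipsoid or ellipsoidal cylinder.
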